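# Block Coordinate Descent for Nonnegative Sparse PCA: The Exact Approximation Ratio of Coordinate-Wise Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Yuan and Sun proposed block coordinate descent for problems with nonseparable constraints, and placed its coordinate-wise stationary points between global optima and critical points. We determine how far these points can be from optimal in their application with a nonlinear constraint, nonnegative $s$-sparse PCA on the unit sphere of $\mathbb R^n$. If no feasible change of at most $k\ge2$ coordinates increases the variance, then the optimal variance is larger by a factor of at most

$$\Gamma(s,k)=\min\Big\{\frac{(2s-p)^2}{pq}:\ p,q\in\mathbb Z,\ 1\le q\le p\le s,\ p+q\le k\Big\}.$$

For all $s$, $k$ and $n\ge 2s$, a rank-one instance attains this factor. It equals $(2s-1)^2$ for $k=2$ and has order $(s/k)^2$ for $k\le2s$. For $k\ge5$, the same bound holds when the variance is replaced by the square of any seminorm. Without the sign constraint, the exact factor for PCA is only $(4s-k)/k$ when $k\le2s$ is even and $n\ge2s$. Finally, for a sufficiently large penalty, large $s$ and $n\gg s^2$, we give an instance on which the algorithm itself loses a factor of order $(s/k)^2$ from most random sparse starting points, under every working set rule.

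## 1 Introduction

The subject of this paper is the following problem with a nonlinear, nonseparable constraint:

$$\mathrm{OPT}\triangleq\max_{x\in\Omega_s}N(x)^2,\qquad \Omega_s\triangleq\{x\in\mathbb R^n:\ x\ge0,\ \|x\|_2=1,\ \|x\|_0\le s\}.\tag{1}$$

Three assumptions are in force. **(i)** $N$ is a seminorm. We call it *Euclidean* if $N(x)=\|Ax\|_2$ for some matrix $A$. **(ii)** $n\ge2$ and $1\le s\le n$. **(iii)** The block size $k$ is at least $2$.

• **BCD with Nonseparable Constraints.** Block coordinate descent (BCD) can maintain a coupling constraint by updating several coordinates together. Linear coupling is studied in [2, 10]. Yuan, Yuan and Sun [12] allow nonlinear coupling and a concave term in the objective. Their method BCD-g solves each block subproblem globally, and its fixed points are called coordinate-wise stationary points (CWS-points). Their optimality analysis gives the hierarchy

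$$\{\text{optimal points}\}\subseteq\{\text{CWS-points}\}\subseteq\{\text{critical points}\}.$$

• **Existing Challenges.** The hierarchy does not say what fraction of the optimum a CWS-point captures, or how that fraction depends on $k$. Known ratios for local search in sparse PCA do not apply, because those methods recompute all weights after each exchange. On the sphere, a block can only redistribute the squared norm that it already holds. A sharp bound must therefore handle unequal weights, as well as supports that overlap the optimal one.

• **Our Contributions.**

**(i)** We strengthen the hierarchy to an approximation guarantee with the explicit factor $\Gamma(s,k)$. This holds for Euclidean seminorms when $k\ge2$ and for all seminorms when $k\ge5$.

**(ii)** We show that the factor cannot be improved for any $s$ and $k$ when $n\ge2s$. The example has rank one and is a CWS-point for all values of the penalty and proximal parameters.

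**(iii)** We transfer the guarantee to the penalized model of [12], for penalties above an explicit threshold and with an additive term for the proximal parameter.

**(iv)** We construct an instance on which BCD-g, with a large penalty and a random sparse start, stays a factor $s^2/(4k^2)$ below the optimum with probability at least $1-s^2/n-e^{-s/8}$.

**(v)** For even $k\le2s$ and $n\ge2s$, we find the exact factor for PCA when the sign constraint is dropped or the covariance is entrywise nonnegative. At $k=2$ it is the square root of $\Gamma(s,2)$.

• **Organization.** Sections 2–4 describe the models, earlier work and the algorithm. Section 5 gives the exact ratio, Section 6 treats the iterates of BCD-g, and Section 7 examines the role of the constraints. Section 8 concludes. All proofs are in the appendix.

• **Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\Sigma\triangleq A^\top A$. The vector $x_B\in\mathbb R^n$ agrees with $x$ on $B$ and is zero elsewhere. The indicator vector of $B$ is $\mathbf 1_B$, and $e_i$ is the $i$-th unit vector. The sum of the $s$ largest magnitudes in $x$ is $\|x\|_{[s]}$. We set $\Omega\triangleq\{x\ge0:\|x\|=1\}$.

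## 2 Motivating Applications

### 2.1 Nonnegative Sparse PCA

For $N(x)=\|Ax\|$, Problem (1) is nonnegative sparse PCA [1, 13]. In [12] it is solved through the penalized model

$$\min_{x\in\Omega}F(x)\triangleq-\tfrac12\|Ax\|^2+\lambda\,\mathrm{tail}(x),\qquad \mathrm{tail}(x)\triangleq\|x\|_1-\|x\|_{[s]},\tag{2}$$

with $\lambda\ge0$. For $x\ge0$ we have $\mathrm{tail}(x)=\min_{|H|=s}\sum_{i\notin H}x_i$. On $\Omega$, this penalty vanishes exactly on $\Omega_s$.

### 2.2 Other Measures of Spread

Robust variants of PCA maximize $\|Ax\|_1$ instead of the variance [7]. Problem (1) includes their nonnegative sparse versions, since $\|Ax\|_1$ is a seminorm.

### 2.3 Signed Sparse PCA

Removing $x\ge0$ from (1), with $N$ Euclidean, gives ordinary sparse PCA. We call it the *signed problem* and use it for comparison.

## 3 Related Work

### 3.1 Optimality Hierarchies

Beck and Eldar [3] studied coordinate-wise optimality under a sparsity constraint. Beck and Vaisbourd [4] developed the two-coordinate condition for signed sparse PCA. Yuan, Shen and Zheng [11] introduced block-$k$ stationarity, and [12] treats it under nonlinear constraints. These works compare optimality conditions with one another. To our knowledge, the approximation ratio of block stationarity for (1) has not been determined before.

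### 3.2 Approximation Algorithms for Sparse PCA

The closest quantitative result is due to Li and Xie [8]. They consider the signed problem and a local search that exchanges $h$ indices and then recomputes a leading eigenvector, and they obtain the tight factor $s/h$. One such step may alter all $s$ weights. Our Lemma A.1 is the standard averaging argument behind bounds of that kind.

Chan, Papailiopoulos and Rubinstein [5] give a factor $n^{1/3}$ for the signed problem. For the nonnegative problem, Asteris, Papailiopoulos and Dimakis [1] give guarantees that depend on the spectrum, and solve the rank-one case exactly. Iakovidis and Pensia [6] construct instances that trap an iterative truncation method, which uses a different kind of update from ours.

### 3.3 Size-Biased Sampling

Our proofs draw a block with probability proportional to its squared norm. This is Midzuno's sampling scheme [9]. Necoara, Nesterov and Glineur [10] use such probabilities to average block projections under a linear constraint. Lemma A.3 applies their idea to the tangent space of the sphere.

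## 4 The Block Coordinate Descent Method

For Problem (2), the block model in [12, Section 7.2] uses the exact Hessian of the quadratic term. The multiple of $\|x\|^2$ added there is constant on $\Omega$. Given $\theta\ge0$, an iteration of BCD-g is therefore as follows.

**(S1)** Choose a working set $B^t$ with $|B^t|\le k$.

**(S2)** Compute

$$x^{t+1}\in\arg\min\big\{F(y)+\tfrac\theta2\|y-x^t\|^2:\ y\in\Omega,\ y_i=x^t_i\ \text{for all } i\notin B^t\big\}.$$

We place no restriction on (S1). In particular, the cyclic, random, greedy and semi-greedy rules of [12] are all allowed.

## 5 Optimality Analysis

We use one notion of stationarity for each of the two models.

**Definition 5.1 (Block-$k$ Maximum).** A point $x\in\Omega_s$ is a block-$k$ maximum of (1) if $N(y)\le N(x)$ for all $y\in\Omega_s$ with $\|y-x\|_0\le k$.

**Definition 5.2 (CWS-Point [12]).** A point $x\in\Omega$ is a CWS-point of (2) if $F(x)\le F(y)+\frac\theta2\|y-x\|^2$ for all $y\in\Omega$ with $\|y-x\|_0\le k$.

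Call a pair of integers $(p,q)$ *admissible* if $1\le q\le p\le s$ and $p+q\le k$. Define

$$\Gamma(s,k)\triangleq\min_{(p,q)\text{ admissible}}\frac{(2s-p)^2}{pq}.\tag{3}$$

Such a pair describes a move that empties $p$ coordinates and transfers their squared norm to $q$ others.

**Theorem 5.3 (Approximation Guarantee, Proof in Appendix A.1).** Assume that $N$ is Euclidean or that $k\ge5$. Every block-$k$ maximum $x$ of (1) satisfies

$$\mathrm{OPT}\le\Gamma(s,k)\,N(x)^2.$$

The next theorem shows that the factor is exact.

**Theorem 5.4 (Matching Example, Proof in Appendix A.2).** Let $r\triangleq\min\{s,\lfloor n/2\rfloor\}$, and let $S,T$ be disjoint sets of $r$ coordinates each. Put

$$x=\frac{\mathbf 1_S}{\sqrt r},\qquad a=\frac{\mathbf 1_S-\sqrt{\Gamma(r,k)}\,\mathbf 1_T}{\sqrt r},\qquad A=a^\top .$$

Then $x$ is a block-$k$ maximum of (1) for $N(y)=\|Ay\|$, and a CWS-point of (2) for all $\lambda,\theta\ge0$. Moreover, $\|Ax\|^2=1$ and $\mathrm{OPT}=\Gamma(r,k)$. In particular, equality holds in Theorem 5.3 for this instance whenever $n\ge2s$.

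**Remarks.** **(i)** For $s=k=2$, the example is $a=(1,1,-3,-3)/\sqrt2$. Exchanging a coordinate of $S$ for one of $T$ takes $a^\top x$ from $1$ to $-1$, so the variance does not improve. The optimum is $9$.

**(ii)** Replace $\sqrt{\Gamma(r,k)}$ by any $b>0$. Then $x$ is a strict local minimizer of (2), because $0<a^\top y\le x^\top y<1$ for all $y\in\Omega\setminus\{x\}$ near $x$. Letting $b\to\infty$ shows that local minimizers, and hence critical points, have no finite approximation ratio.

**(iii)** Rank-one instances are easy to solve [1]. The example limits what block stationarity certifies, and is not a statement of computational hardness.

We now evaluate the factor.

**Proposition 5.5 (Proof in Appendix A.3).**

**(i)** $\Gamma(s,2)=(2s-1)^2$. Also, $\Gamma(s,k)=1$ if and only if $k\ge2s$.

**(ii)** For $2\le k\le2s$,

$$\max\Big\{\frac{4s^2}{k^2},\ \frac{8s(2s-k)}{k^2}\Big\}\le\Gamma(s,k)\le\frac{18s^2}{k^2}.$$

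**(iii)** For $4s/3\le k\le2s$, we have $\Gamma(s,k)=s/(k-s)$. If $s\to\infty$ and $k/s\to\kappa\in(0,4/3]$, then $\Gamma(s,k)\to8(2-\kappa)/\kappa^2$.

**Remarks.** Let $n\ge2s$. The best single coordinate already achieves the factor $s$, by Lemma A.1 with $q=1$. Part (ii) shows that block stationarity guarantees less than this whenever $k<4\sqrt{s+1}-4$. It guarantees half of the optimum exactly when $k\ge3s/2$.

The exactness results of [12, Section 9] concern its other applications. The following theorem supplies one for (2) and carries the guarantee over to CWS-points.

**Theorem 5.6 (Guarantee for CWS-Points, Proof in Appendix A.4).** Let $N(x)=\|Ax\|$, $\lambda>\|\Sigma\|/\sqrt2$ and $\theta\ge0$. Every CWS-point $x$ of (2) belongs to $\Omega_s$ and satisfies

$$\mathrm{OPT}\le\Gamma(s,k)\,\big(\|Ax\|^2+2\theta\big).$$

**Remarks.** For $\theta=0$, $n\ge2s$ and penalties above this threshold, Theorems 5.4 and 5.6 show that the worst ratio of a CWS-point is exactly $\Gamma(s,k)$.

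## 6 Convergence Analysis

A poor stationary point would matter less if the algorithm were unlikely to end near its value. We show that a loss of the same order can persist along the entire run from most sparse starting points.

**Theorem 6.1 (Lower Bound for BCD-g, Proof in Appendix B).** Let $n\ge2s$, $|T|=s$, $\zeta\in(0,1)$ and $\theta\ge0$. Take $A=a^\top$, where

$$a_i=\frac1{\sqrt s}\quad(i\notin T),\qquad a_j=-\frac{2\zeta\sqrt s}{k}\quad(j\in T).$$

**(i)** Suppose that $x^0\in\Omega_s$ has exactly $s$ nonzero entries, none of them in $T$, and that $\|x^0\|_1>\zeta s\|x^0\|_\infty$. Let $\varepsilon$ be its smallest nonzero entry, and assume

$$\lambda>\max\{\|a\|^2/(2\varepsilon),\ \|a\|+\theta\}.$$

Then every run of BCD-g from $x^0$ satisfies $\|Ax^t\|^2\le1$ for all $t$, while $\mathrm{OPT}\ge4\zeta^2s^2/k^2$.

**(ii)** Draw a support of size $s$ uniformly, fill it with independent uniform variables on $(0,1)$, and normalize. The resulting $x^0$ meets the conditions on the starting point in (i), with $\zeta=1/4$, with probability at least $1-s^2/n-e^{-s/8}$.

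**Remarks.** The conclusion holds for all sequences of working sets at once. Thus neither a better selection rule nor more iterations can remove the loss. The required penalty depends on $x^0$ through $\varepsilon$.

## 7 Geometric Analyses of CWS-Points under Different Constraints

The quadratic loss depends on two features of the model. Removing either one makes the factor linear in $s/k$.

### 7.1 The Sign Constraint

In Theorem 5.4, each entering coordinate first cancels part of the current projection. This cannot be forced if the entering coordinates may change sign, or if no two columns are negatively correlated. For the signed problem, we define block-$k$ maxima as in Definition 5.1 without the sign constraint.

**Theorem 7.1 (Proof in Appendix C).** Let $N(x)=\|Ax\|$, and let $k\le2s$ be even. Consider either the signed problem, or Problem (1) with $\Sigma$ entrywise nonnegative. The optimal value is at most $(4s-k)/k$ times the value of any block-$k$ maximum. If $n\ge2s$, this factor is attained in both settings.

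**Remarks.** For $k=2$, the block size used for nonnegative sparse PCA in [12], the sign constraint changes the exact factor from $2s-1$ to $(2s-1)^2$.

### 7.2 The Frozen Coordinates

Suppose that $k\le s$ and that a move may also multiply all coordinates outside the block by a common factor $\alpha\ge0$. The choice $\alpha=0$ makes every $k$-sparse point of $\Omega$ reachable. By Lemma A.1, a point that no such move improves is within a factor $s/k$ of optimal. One additional variable in the subproblem therefore suffices to pass from order $(s/k)^2$ to at most $s/k$.

## 8 Conclusion

For nonnegative sparse PCA with $n\ge2s$, block-$k$ maximality guarantees the factor $\Gamma(s,k)$ and no smaller one. When $k\ge5$, no seminorm has a worse ratio than rank-one PCA. We have not determined whether this also holds for $k\le4$. The exact factor for $n<2s$ also remains open; for PCA it lies between $\Gamma(\lfloor n/2\rfloor,k)$ and $\Gamma(s,k)$.

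## References

[1] M. Asteris, D. Papailiopoulos and A. Dimakis. Nonnegative sparse PCA with provable guarantees. *ICML*, 2014.

[2] A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *J. Optim. Theory Appl.* 162, 2014.

[3] A. Beck and Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.

[4] A. Beck and Y. Vaisbourd. The sparse principal component analysis problem: optimality conditions and algorithms. *J. Optim. Theory Appl.* 170, 2016.

[5] S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the approximability of sparse PCA. *COLT*, 2016.

[6] G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.

[7] N. Kwak. Principal component analysis based on L1-norm maximization. *IEEE Trans. Pattern Anal. Mach. Intell.* 30, 2008.

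[8] Y. Li and W. Xie. Exact and approximation algorithms for sparse PCA. arXiv:2008.12438, 2020.

[9] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.* 3, 1952.

[10] I. Necoara, Yu. Nesterov and F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.* 173, 2017.

[11] G. Yuan, L. Shen and W.-S. Zheng. A hybrid method of combinatorial search and coordinate descent for discrete optimization. arXiv:1706.06493, 2017.

[12] Z. Yuan, G. Yuan and L. Sun. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints: optimality conditions and global convergence. arXiv:2412.05918, 2024.

[13] R. Zass and A. Shashua. Nonnegative sparse PCA. *NIPS*, 2006.

# Appendix

## A Proofs of Results in Section 5

We need three lemmas. The first reduces $s$-sparse competitors to $q$-sparse ones.

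**Lemma A.1.** Let $1\le q\le s$, and let $z$ be a unit vector with $\|z\|_0\le s$. If $N(z_J)\le C\|z_J\|$ whenever $|J|=q$, then $N(z)^2\le C^2s/q$.

*Proof.* Fix an $s$-set containing the support of $z$, and draw a $q$-subset $J$ of it uniformly. Then $\mathbb Ez_J=(q/s)z$ and $\mathbb E\|z_J\|^2=q/s$. Convexity and the Cauchy–Schwarz inequality give $(q/s)N(z)\le\mathbb EN(z_J)\le C\sqrt{q/s}$. ∎

In the next two lemmas and in Appendix A.1, $x$ is a block-$k$ maximum, $S$ is its support, and $\nu\triangleq N(x)$.

**Lemma A.2.** Let $u\ge0$ be supported on $S$, with $\|u\|\le1$ and $\|u-x\|_0\le k-1$. Then $N(u)\le\nu$.

*Proof.* We may assume $N(u)>0$. A subgradient $c$ of $N$ at $u$ satisfies $c^\top u=N(u)$ and $c^\top y\le N(y)$ for all $y$. Some $i\in S$ has $c_i>0$. Increase $u_i$ until the vector has norm one, and call the result $y$. Then $y\in\Omega_s$ and $\|y-x\|_0\le k$. Hence $N(u)\le c^\top y\le N(y)\le\nu$. ∎

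**Lemma A.3.** Let $N(y)=\|Ay\|$. Then $(\Sigma x)_S=\nu^2x$. If $K\ge\max\{1,(|S|-1)/(k-1)\}$, then every $w$ supported on $S$ satisfies

$$\|Aw\|^2\le\nu^2\big(K\|w\|^2-(K-1)(w^\top x)^2\big).\tag{4}$$

Both statements also hold for the signed problem.

*Proof.* Let $B\subseteq S$ with $|B|\le k$. Let $d\perp x$ be supported on $B$ and scaled so that $\|d\|=\|x_B\|$. The curve

$$x(t)=x_{S\setminus B}+\cos(t)\,x_B+\sin(t)\,d$$

is feasible for small $|t|$ and changes only the coordinates in $B$. So $\|Ax(t)\|^2$ has a local maximum at $0$.

The first derivative gives $d^\top\Sigma x=0$. The vectors $x_le_i-x_ie_l$, for $i,l\in S$, span the orthogonal complement of $x$ in $\mathbb R^S$. Hence $(\Sigma x)_S=\nu^2x$. The second derivative then gives

$$\|Ad\|^2\le x_B^\top\Sigma x=\nu^2\|d\|^2.\tag{5}$$

By homogeneity, $\|Ad\|\le\nu\|d\|$ holds for every scaling of $d$.

We claim that $\|Ad\|^2\le K\nu^2\|d\|^2$ for all $d\perp x$ supported on $S$. Put $\sigma=|S|$. If $\sigma\le k$, the claim follows from (5). Otherwise, draw a $k$-subset $B\subseteq S$ with probability $\|x_B\|^2/\binom{\sigma-1}{k-1}$. Let $\Pi_B$ be the orthogonal projection onto the vectors supported on $B$ and orthogonal to $x$. We have

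$$\|x_B\|^2\,\Pi_B=\sum_{\{i,l\}\subseteq B}(x_le_i-x_ie_l)(x_le_i-x_ie_l)^\top .$$

Each pair lies in $\binom{\sigma-2}{k-2}$ blocks. Therefore $\mathbb E\Pi_B=\eta\,\Pi_S$ with $\eta=(k-1)/(\sigma-1)$, and

$$\eta\|Ad\|\overset{①}{\le}\mathbb E\|A\Pi_Bd\|\overset{②}{\le}\nu\big(\mathbb E\|\Pi_Bd\|^2\big)^{1/2}=\nu\sqrt\eta\,\|d\|.$$

Here ① is convexity, and ② combines (5) with Cauchy–Schwarz. This proves the claim.

Finally, write $w=(w^\top x)x+d$. The vectors $Ax$ and $Ad$ are orthogonal, and $\|d\|^2=\|w\|^2-(w^\top x)^2$. This gives (4). No step used the signs of $x$. ∎

### A.1 Proof of Theorem 5.3

Fix an admissible pair $(p,q)$ and put $\tau=p/s$. Let $v\in\Omega$ have support $J$ with $|J|\le q$. We will prove

$$N(v)\le\frac{2-\tau}{\sqrt\tau}\,\nu.\tag{6}$$

Lemma A.1 then gives

$$\mathrm{OPT}\le\frac sq\cdot\frac{(2-\tau)^2}{\tau}\,\nu^2=\frac{(2s-p)^2}{pq}\,\nu^2,$$

and minimizing over $(p,q)$ proves the theorem.

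Let $R=S\setminus J$. If $|R|\le p$, then $\|v-x\|_0\le k$, so $N(v)\le\nu$ and (6) holds. From now on $p<|R|\le s$.

**Step 1: a family of feasible moves.** Set

$$\mu=\|x_J\|^2<1,\qquad m_i=\frac{x_i^2}{1-\mu}\quad(i\in R).$$

Extend $R$ to a set $\bar R$ of exactly $s$ labels by adding dummy labels with $m_i=0$. Dummy labels are not coordinates. Write $m(P)=\sum_{i\in P}m_i$, so that $m(\bar R)=1$.

For each $p$-subset $P\subseteq\bar R$, define

$$M_P=\mu+(1-\mu)m(P),\qquad y^P=x_{R\setminus P}+\sqrt{M_P}\,v.$$

This vector is nonnegative and has norm one. It has at most $s-p+q\le s$ nonzero entries, and it differs from $x$ only on $J\cup(P\cap R)$. Hence

$$N(y^P)\le\nu.\tag{7}$$

**Step 2: averaging the moves.** Draw $P$ with probability $m(P)/\binom{s-1}{p-1}$. Counting the $p$-sets that contain $l$ and avoid $i$ gives

$$\Pr(i\notin P)=\sum_{l\ne i}m_l\,\frac{\binom{s-2}{p-1}}{\binom{s-1}{p-1}}=(1-m_i)\frac{s-p}{s-1}.$$

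Consequently,

$$\mathbb Ey^P=(1-\tau)\,w+\big(\mathbb E\sqrt{M_P}\big)\,v,\tag{8}$$

where $w_i=\frac{s}{s-1}(1-m_i)x_i$ for $i\in R$ and $w_i=0$ otherwise.

Let $\mathbb E_0$ denote expectation over a uniform $p$-subset of $\bar R$. Since $\mathbb E_0m(P)=\tau$, Jensen's inequality gives

$$\mathbb E\sqrt{m(P)}=\tau^{-1}\,\mathbb E_0\big[m(P)^{3/2}\big]\ge\sqrt\tau .$$

The function $t\mapsto\sqrt{\mu+(1-\mu)t^2}$ is convex and increasing for $t\ge0$. A second application of Jensen's inequality gives

$$\mathbb E\sqrt{M_P}\ge\rho\sqrt\tau,\qquad \rho\triangleq\sqrt{1+(1/\tau-1)\mu}\ \ge1.$$

By (7), (8) and the triangle inequality,

$$\rho\sqrt\tau\,N(v)\le\nu+(1-\tau)N(w).$$

Thus (6) holds whenever

$$N(w)\le\rho\,\nu.\tag{9}$$

**Step 3: arbitrary seminorms, $k\ge5$.** We write $w$ as an average of vectors covered by Lemma A.2. Draw a pair $\{i,l\}\subseteq\bar R$ with probability $(m_i+m_l)/(s-1)$. Define the multipliers

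$$\xi_i=\frac{2m_l}{m_i+m_l},\qquad \xi_l=\frac{2m_i}{m_i+m_l},\qquad \xi_j=1\quad(j\ne i,l).$$

Let $u_j=\xi_jx_j$ for $j\in R$, and $u_j=0$ otherwise. For each fixed label $i$,

$$\mathbb E\xi_i=1+\sum_{l\ne i}\frac{m_l-m_i}{s-1}=\frac{s(1-m_i)}{s-1}.$$

So $\mathbb Eu=w$. For the drawn pair,

$$m_i\xi_i^2+m_l\xi_l^2=\frac{4m_im_l}{m_i+m_l}\le m_i+m_l,$$

which gives $\|u\|\le1$. Since $k\ge5$, we also have

$$\|u-x\|_0\le q+2\le\lfloor k/2\rfloor+2\le k-1.$$

Lemma A.2 gives $N(u)\le\nu$. By convexity $N(w)\le\nu$, and (9) follows.

**Step 4: Euclidean seminorms, $k\ge2$.** Take $K=(s-1)/p$. This choice is allowed in Lemma A.3, since $p\le s-1$ and $p\le k-1$. It satisfies $K\tau=1-1/s$, and in particular $K\le1/\tau$.

*Case 1: $m_i\le2\tau$ for all $i$.* With sums taken over $\bar R$, define

$$\delta=\sum_i\Big(m_i-\frac1s\Big)^2,\qquad \omega=\sum_im_i(1-m_i)=1-\frac1s-\delta,\qquad V=\sum_im_i(1-m_i)^2-\omega^2.$$

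The number $V\ge0$ is the variance of $m_i$ when $i$ is drawn with probability $m_i$. Since $\sum_im_i(m_i-1/s)=\delta$, we get

$$V=\sum_im_i\Big(m_i-\frac1s\Big)^2-\delta^2\le2\tau\delta-\delta^2.$$

Using $K\tau=1-1/s$ and $K\ge1$, we obtain

$$\omega^2+KV\le\Big(1-\frac1s\Big)^2-(K-1)\delta^2\le\Big(1-\frac1s\Big)^2.\tag{10}$$

The definition of $w$ gives

$$w^\top x=\frac s{s-1}(1-\mu)\,\omega,\qquad \|w\|^2=\Big(\frac s{s-1}\Big)^2(1-\mu)(\omega^2+V).$$

Therefore

$$\begin{aligned}
N(w)^2&\overset{①}{\le}\nu^2\Big(\frac s{s-1}\Big)^2(1-\mu)\Big[KV+\big(1+(K-1)\mu\big)\omega^2\Big]\\
&\overset{②}{\le}\nu^2\big(1+(K-1)\mu\big)\overset{③}{\le}\nu^2\rho^2 .
\end{aligned}$$

Here ① is (4), ② follows from (10) and $V\ge0$, and ③ follows from $K\le1/\tau$. This proves (9).

*Case 2: $m_i>2\tau$ for some $i$.* A single move suffices. Choose a $p$-subset $P$ containing $i$. Put $M=M_P$, $t=M/\tau$ and $u=x_{R\setminus P}$. Then $M\ge m_i$, so $t>2$. Since $u^\top x=\|u\|^2=1-M$, inequality (4) gives

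$$N(u)^2\le\nu^2(1-M)(1-M+KM)\le\nu^2(1-\tau)^2(1+t).$$

The last step uses $1-M<1-2\tau\le(1-\tau)^2$ and $KM\le t$.

For $t\ge2$,

$$\sqrt{1+t}-\sqrt t\le\sqrt3-\sqrt2<\sqrt2-1\le\sqrt t-1.$$

Together with (7), this yields

$$\sqrt M\,N(v)\le\nu+N(u)\le\nu\big(1+(1-\tau)\sqrt{1+t}\big)\le\nu(2-\tau)\sqrt t .$$

Dividing by $\sqrt M=\sqrt{\tau t}$ proves (6). ∎

### A.2 Proof of Theorem 5.4

Write $\Gamma=\Gamma(r,k)$, and note that $\Gamma\ge1$. Every $y\in\Omega$ satisfies

$$-\sqrt\Gamma\le a^\top y\le x^\top y\le1.$$

The lower bound is attained at $\mathbf 1_T/\sqrt r\in\Omega_s$, and $a^\top x=1$. Hence $\mathrm{OPT}=\Gamma$ and $\|Ax\|^2=1$.

Now let $y\in\Omega$ satisfy $\|y-x\|_0\le k$. We do not assume that $y$ is sparse. Let $p$ and $q$ be the numbers of changed coordinates in $S$ and in $T$. If $p=0$, then $y=x$. If $q=0$, then $a^\top y\ge0$.

Suppose that $p,q\ge1$. The unchanged coordinates of $S$ give $x^\top y\ge1-p/r$ and $\|y_T\|^2\le p/r$. Hence $\mathbf 1_T^\top y\le\sqrt{pq/r}$, and

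$$a^\top y\ge1-\frac pr-\frac{\sqrt{\Gamma pq}}r .$$

If $q\le p$, the definition of $\Gamma$ gives $\sqrt{\Gamma pq}\le2r-p$. If $q>p$, applying it to the pair $(q,p)$ gives $\sqrt{\Gamma pq}\le2r-q\le2r-p$. In both cases $a^\top y\ge-1$.

We have shown that $\|Ay\|\le\|Ax\|$ for every such $y$, so $x$ is a block-$k$ maximum. The penalty and the proximal term are nonnegative and vanish at $x$. Thus $x$ is also a CWS-point for all $\lambda,\theta\ge0$. ∎

### A.3 Proof of Proposition 5.5

**(i)** For $k=2$, the only admissible pair is $(1,1)$. In general $(2s-p)^2\ge s^2\ge pq$, with equality throughout only when $p=q=s$. That pair is admissible exactly when $k\ge2s$.

**(ii)** The inequalities $2s-p\ge s$ and $pq\le k^2/4$ give the lower bound $4s^2/k^2$. The pair $(\lceil k/2\rceil,\lfloor k/2\rfloor)$ has product at least $2k^2/9$, which gives the upper bound.

Every admissible pair has value at least

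$$\varphi(p)\triangleq\frac{(2s-p)^2}{p(k-p)} .$$

On $(0,k)$, the derivative of $\varphi$ has the sign of $p(4s-k)-2sk$. For $k<2s$, the minimum is therefore at $p^*=2sk/(4s-k)\in[k/2,k)$, and $\varphi(p^*)=8s(2s-k)/k^2$. For $k=2s$, this lower bound is zero.

**(iii)** If $k\ge4s/3$, then $\varphi$ is nonincreasing on $(0,s]$. The admissible pair $(s,k-s)$ attains $\varphi(s)=s/(k-s)$.

For the limit, choose $p=\min\{s,\lceil p^*\rceil\}$ and $q=k-p$. This pair is admissible for large $s$, and $p/s\to2\kappa/(4-\kappa)$. Its value tends to $8(2-\kappa)/\kappa^2$, which matches the lower bound in (ii). ∎

### A.4 Proof of Theorem 5.6

Suppose that $\|x\|_0>s$. Let $H$ index $s$ largest entries of $x$, and choose $i\in H$ and $j\notin H$ with $x_i\ge x_j>0$. Rotate these two coordinates with initial velocity

$$d=\frac{x_je_i-x_ie_j}{\sqrt{x_i^2+x_j^2}}.$$

Small rotations stay in $\Omega$. On $\Omega$ we have $\mathrm{tail}(y)\le\sum_{l\notin H}y_l$, with equality at $x$. The proximal term has zero derivative at $x$. The CWS condition therefore implies

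$$0\le-d^\top\Sigma x-\lambda\frac{x_i}{\sqrt{x_i^2+x_j^2}}\le\frac{\|\Sigma\|}2-\frac\lambda{\sqrt2}.$$

For the second inequality, $d\perp x$ gives $d^\top\Sigma x=d^\top(\Sigma-\frac12\|\Sigma\|I)x$, and the matrix in parentheses has norm at most $\|\Sigma\|/2$. The display contradicts the assumption on $\lambda$. Hence $x\in\Omega_s$.

Let $y\in\Omega_s$ satisfy $\|y-x\|_0\le k$. Both penalties vanish, and $0\le x^\top y\le1$. So

$$\|Ay\|^2\le\|Ax\|^2+2\theta(1-x^\top y)\le\|Ax\|^2+2\theta\big(1-(x^\top y)^2\big).$$

Thus $x$ is a block-$k$ maximum for the Euclidean seminorm

$$N'(y)=\big(\|Ay\|^2+2\theta(x^\top y)^2\big)^{1/2}.$$

Since $N'\ge N$ and $N'(x)^2=\|Ax\|^2+2\theta$, Theorem 5.3 completes the proof. ∎

## B Proofs of Results in Section 6

### B.1 Proof of Theorem 6.1

**(i)** The vector $\mathbf 1_T/\sqrt s$ has variance $4\zeta^2s^2/k^2$. We show by induction that every iterate $x$ has two properties:

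- It has exactly $s$ nonzero entries, none in $T$, and all of them lie in $[\varepsilon,\|x^0\|_\infty]$.
- It satisfies $a^\top x\ge a^\top x^0$.

The first property gives $0\le a^\top x=\|x\|_1/\sqrt s\le1$, as required.

Let $x$ have these properties. Let $B$ be the working set, $y$ the next iterate, and $P=B\cap\mathrm{supp}(x)$. If $P$ is empty, then $y=x$, so assume $P\ne\emptyset$. Among the points of $\Omega$ that agree with $x$ outside $B$, the vector $y$ maximizes

$$G(y)=\tfrac12(a^\top y)^2+\theta\,x^\top y-\lambda\,\mathrm{tail}(y).$$

From $G(y)\ge G(x)$ and $x^\top y\le1$ we obtain

$$\tfrac12(a^\top y)^2-\lambda\,\mathrm{tail}(y)\ge\tfrac12(a^\top x)^2.\tag{11}$$

*The projection stays positive.* The vector $y_T$ has at most $k-|P|$ nonzero entries, and its norm is at most $\sqrt{|P|}\,\|x^0\|_\infty$. Hence $\|y_T\|_1\le(k/2)\|x^0\|_\infty$, and

$$a^\top y\ge-\zeta\sqrt s\,\|x^0\|_\infty>-a^\top x^0\ge-a^\top x.$$

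By (11), $|a^\top y|\ge a^\top x$. Therefore $a^\top y\ge a^\top x>0$.

*No coordinate of $T$ enters.* Suppose that $y_j>0$ for some $j\in T$, so that $j\in B$. Choose $i\in P$ and replace $(y_i,y_j)$ by $(\sqrt{y_i^2+y_j^2},0)$. This strictly increases $a^\top y$ and does not decrease $x^\top y$.

The tail does not increase either. Take a minimizing set $H$ in its definition. If $H$ contains $j$ but not $i$, exchange these two indices, and otherwise keep $H$. The sum outside this set is then no larger than before. So $G$ strictly increases, which is a contradiction.

For $l\notin T$, we may now define

$$g_l=\frac{a^\top y}{\sqrt s}+\theta x_l\ \in\ (0,\ \|a\|+\theta].$$

*The iterate stays sparse.* Suppose that $\mathrm{tail}(y)>0$. By (11), $\mathrm{tail}(y)\le\|a\|^2/(2\lambda)<\varepsilon$. Let $H$ index $s$ largest entries of $y$, and choose $j\notin H$ with $y_j>0$. Since $y_j<\varepsilon$, we have $j\in B$.

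At most $s-1$ nonzero entries lie outside $B$, so there is some $i\in H\cap B$, and $y_i>0$. Rotate these two coordinates with initial velocity $y_je_i-y_ie_j$. Replacing the tail by the sum outside $H$ gives a lower bound for $G$ that is exact at $y$. Its derivative along the rotation is

$$y_jg_i+y_i(\lambda-g_j)>0.$$

This contradicts maximality. Hence $y\in\Omega_s$.

*The entries stay in range.* The vector $y$ has at most $|P|$ nonzero entries in $B$. Move those outside $P$ into empty positions of $P$. This preserves $a^\top y$ and the tail, and does not decrease $x^\top y$. The result is a maximizer $y'$ with the same multiset of entries as $y$.

On the feasible vectors whose block part is supported on $P$, the function $G$ agrees with a convex quadratic. Its gradient at $y'$ in the coordinates $P$ is $g_P>0$. The feasible choice $\|x_P\|\,g_P/\|g_P\|$ uniquely maximizes the linearization at $y'$. By convexity, it would give a larger value of $G$ unless it equals $y'_P$. Thus

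$$y'_i=\alpha+\beta x_i\quad(i\in P)$$

for some $\alpha>0$ and $\beta\ge0$.

In particular, $y'$ has exactly $s$ nonzero entries. On $P$, the entry $y'_i$ is nondecreasing in $x_i$, and the ratio $y'_i/x_i$ is nonincreasing in $x_i$. Since $\|y'_P\|=\|x_P\|$, this ratio is at most one at the largest $x_i$ and at least one at the smallest. So all entries of $y'$ on $P$ lie in $[\min_Px_i,\max_Px_i]$. This completes the induction.

**(ii)** By a union bound, the support meets $T$ with probability at most $s^2/n$. Let $U_1,\dots,U_s$ be the uniform variables. Then $\|x^0\|_1/\|x^0\|_\infty\ge\sum_iU_i$. Hoeffding's inequality gives $\Pr(\sum_iU_i\le s/4)\le e^{-s/8}$. ∎

## C Proofs of Results in Section 7

### C.1 Proof of Theorem 7.1

Write $k=2h$ with $1\le h\le s$.

**Upper bound.** Let $x$ be a block-$k$ maximum with support $S$, and put $\nu=\|Ax\|$. Let $v$ be a feasible vector whose support $J$ has size at most $h$. We claim that

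$$\|Av\|^2\le(2-h/s)\,\nu^2.\tag{12}$$

Put $R=S\setminus J$. If $|R|\le h$, then $\|v-x\|_0\le k$ and the claim holds. Otherwise, let $P$ index $h$ largest magnitudes in $x_R$. Set

$$u=x_{R\setminus P},\qquad M=1-\|u\|^2\ge h/s.$$

We may assume $u^\top\Sigma v\ge0$. In the signed problem, we replace $v$ by $-v$ if necessary. In the other setting, $u$, $v$ and $\Sigma$ are all entrywise nonnegative.

The vector $u+\sqrt M\,v$ is feasible and differs from $x$ in at most $2h$ coordinates. Hence

$$\|Au\|^2+M\|Av\|^2\le\nu^2.$$

By Lemma A.3, $u^\top\Sigma x=\nu^2(1-M)$. Cauchy–Schwarz gives $\|Au\|\ge\nu(1-M)$, which also holds trivially when $\nu=0$. Thus $\|Av\|^2\le(2-M)\nu^2$, and (12) follows.

Lemma A.1 with $q=h$ now bounds the optimal value by

$$\frac sh\Big(2-\frac hs\Big)\nu^2=\frac{4s-k}{k}\,\nu^2.$$

**Lower bound.** Take disjoint $s$-sets $S,T$ and $x=\mathbf 1_S/\sqrt s$. Let $A$ have the two rows $x^\top$ and $\sqrt{2/h-1/s}\;\mathbf 1_T^\top$. Then $\Sigma$ is entrywise nonnegative and $\|Ax\|^2=1$. The vector $\mathbf 1_T/\sqrt s$ has variance $2s/h-1=(4s-k)/k$.

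Let $y$ be an $s$-sparse unit vector, with arbitrary signs, such that $\|y-x\|_0\le2h$. Suppose it has $q$ nonzero entries outside $S$, with total squared norm $t$. At least $q$ of its entries in $S$ vanish. At most $2h-q$ entries in $S$ have changed, so $t\le(2h-q)/s$. Applying Cauchy–Schwarz to each row gives

$$\|Ay\|^2\le\Big(1-\frac qs\Big)(1-t)+\Big(\frac2h-\frac1s\Big)qt=1-\frac qs+t\Big(\frac{2q}h-1\Big).$$

If $2q\le h$, this is at most $1$. Otherwise, the bound on $t$ gives

$$\|Ay\|^2\le1-\frac{2(h-q)^2}{hs}\le1.$$

So $x$ is a block-$k$ maximum in both settings, and the factor $(4s-k)/k$ is attained. ∎
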